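# Viable harvest of pooled age class fisheries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several fisheries are required to deliver, together, a minimal yield every year. We ask by how much this guaranteed yield can exceed the sum of their maximum sustainable yields. We consider age class models with Baranov catches, knife-edge selectivity, constant recruitment and a common natural mortality $M$. Weights at age, lifespans and stock sizes are arbitrary. For $m\ge2$ such fisheries we determine the largest possible ratio. When $M=0$ it equals $(1+\frac1{m-1})^{m-1}$, that is $2,\ 9/4,\ 64/27,\dots$, with limit $e$. The bound covers all initial stocks and all effort sequences, and a rotation shows that it is optimal. It follows from a sharp estimate of how often one stock can deliver a given multiple of its maximum sustainable yield. Examples show that the assumptions on selectivity and on recruitment cannot be dropped.

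## 1 Introduction

We study $m$ harvested populations
$$N^j(t+1)=G^j\big(N^j(t),\lambda^j(t)\big),\qquad j=1,\dots,m,$$
where $N^j$ is a vector of abundances at age and $\lambda^j$ is a fishing effort. The populations are linked only by a production requirement: their yields must add up to at least $y_{\min}$ every year. They may be beds of a sedentary species, or separate stocks supplying one processing plant.

The initial states from which such a requirement can be met forever form the viability kernel (Aubin 1991; De Lara and Doyen 2008). De Lara, Gajardo and Ramírez (2009) used monotonicity to obtain a production threshold above which the kernel of an age class model is empty. Their threshold is the yield that the highest effort takes from the least exploited equilibrium, and they evaluated it for two Chilean fisheries, one at a time. Sets of sustainable thresholds have since been characterized for general control systems; see Gajardo, Hermosilla and Picarelli (2021).

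Our question is how maximal sustainable thresholds add up. *How much more can several fisheries guarantee together than separately?*

Some gain is to be expected. Pulse fishing can outperform constant fishing in age class models (Hannesson 1975; Tahvonen 2009), and pulses on different grounds can be staggered. The closest earlier works are the analyses of rotational harvest by Myers, Fuller and Kehler (2000) and Hart (2003). They evaluate periodic schedules for given life histories, and Hart finds a slight gain in yield per recruit for sea scallops. We know of no earlier determination of the largest gain available with a given number of grounds.

Suppose that the fisheries have knife-edge selectivity, constant recruitment, and the same natural mortality $M$ at all ages. Alone, fishery $j$ can guarantee no more than its maximum sustainable yield $\mathrm{MSY}_j$. We prove in Theorem 1 that $m\ge2$ fisheries together can guarantee no more than $K_m(M)\sum_j\mathrm{MSY}_j$, where
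$$K_m(M)=\frac1{m\,\kappa(m)},\qquad \kappa(m)=\max_{\lambda>0}\ \frac{\lambda}{\lambda+M}\big(1-e^{-\lambda-M}\big)\,e^{-(m-1)\lambda}. \tag{1}$$
This constant is optimal for every $m\ge2$ and every $M\ge0$. In particular,
$$K_m(0)=\Big(1+\frac1{m-1}\Big)^{m-1}.$$
Optimality comes from the classical idea of rotation. The main work is the upper bound, which must cover unequal stocks, arbitrary growth curves and aperiodic harvests.

Sect. 2 presents the model. Sect. 3 proves a yield estimate for a single stock. Sect. 4 applies it to pooled fisheries and examines the assumptions. An elementary inequality is proved in the Appendix.

## 2 Viability issues for pooled fisheries

### 2.1 The age class model

We use the model of De Lara, Gajardo and Ramírez (2009). A fishery has state $N\in\mathbb R_+^A$, with $A\ge2$, effort $\lambda\in\mathbb R_+$, and dynamics
$$\begin{aligned}
G_1(N,\lambda)&=\varphi\big(SSB(N)\big),\\
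G_a(N,\lambda)&=e^{-M-\lambda F_{a-1}}N_{a-1},\qquad 1<a<A,\\
G_A(N,\lambda)&=e^{-M-\lambda F_{A-1}}N_{A-1}+\pi e^{-M-\lambda F_A}N_A .
\end{aligned}$$
Here $SSB(N)=\sum_a\gamma_aw_aN_a$ is the spawning stock biomass, with maturities $\gamma_a\ge0$ and weights $w_a\ge0$. The parameter $\pi\in\{0,1\}$ indicates a plus group. We allow $M=0$ when $\pi=0$. The Baranov yield is
$$Y(N,\lambda)=\sum_a w_a\,c(\lambda F_a)\,N_a,\qquad c(\lambda)=\lambda I(\lambda+M),\qquad I(z)=\int_0^1e^{-z\xi}\,d\xi .$$
The function $I$ is decreasing and log-convex. We have $c(\lambda)\le1-e^{-\lambda}$ and $c(+\infty)=1$. The *maximum sustainable yield* MSY is the supremum of $Y(N,\lambda)$ over all equilibria $N=G(N,\lambda)$.

Selectivity is *knife-edge* if, for some age $a_0$, we have $F_a=0$ for $a<a_0$ and $F_a=1$ for $a\ge a_0$. We call a fishery *standard* if selectivity is knife-edge and recruitment is constant, $\varphi\equiv R$. These are the assumptions of the classical yield-per-recruit analysis of Beverton and Holt (1957).

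For a standard fishery, put
$$v_k=R\,w_a\,e^{-(a-1)M},\qquad a=a_0+k-1,\quad k\ge1,$$
where $w_a=\pi w_A$ for $a>A$. This is the biomass of an unfished cohort in its $k$th exploitable year. The sequence $v$ is summable, and
$$\mathrm{MSY}=\mu(v):=\sup_{\lambda>0}\ c(\lambda)\sum_{k\ge1}v_ke^{-(k-1)\lambda}. \tag{2}$$

Given efforts $\lambda_1,\lambda_2,\dots$, define, for $0\le s<t$,
$$S_{s,t}=\prod_{s<\tau<t}e^{-\lambda_\tau},\qquad B_t=\sum_{k=1}^tv_kS_{t-k,t},\qquad Y_t=c(\lambda_t)B_t . \tag{3}$$
Fish recruited after year 1 contribute at most $Y_t$ to the yield of year $t$. Fish present in year 1 can be caught only once. Writing $Y^0_t$ for their contribution, we obtain along every trajectory
$$Y(N(t),\lambda_t)\le Y_t+Y^0_t,\qquad \sum_{t\ge1}Y^0_t\le\|N(1)\|_1\max_aw_a . \tag{4}$$

### 2.2 A common production requirement

For $m$ fisheries, let $G$ be the product dynamics and consider the acceptable set
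$$\mathbb D(y)=\Big\{(N^j,\lambda^j)_{j\le m}\ \Big|\ \sum_jY^j(N^j,\lambda^j)\ge y\Big\}.$$
When the recruitment functions are nondecreasing, $G$ is a monotone bioeconomic dynamics and $\mathbb D(y)$ is a production acceptable set, in the terminology of De Lara, Gajardo and Ramírez.

The viability kernel $\mathbb V(G,\mathbb D(y))$ is the set of initial states from which some effort sequence keeps states and efforts in $\mathbb D(y)$ at all times. The *maximal sustainable threshold* is
$$y^\star=\sup\{y\mid \mathbb V(G,\mathbb D(y))\neq\emptyset\}.$$
Equilibria show that $y^\star\ge\sum_j\mathrm{MSY}_j$. The case of one fishery is elementary, and we record it only for comparison.

**Proposition 1.** *For one standard fishery, $y^\star=\mathrm{MSY}$.*

*Proof.* Let $\lambda_*=\liminf\lambda_t\in[0,+\infty]$, and choose times along which $\lambda_t\to\lambda_*$. For each $k$, we have $\limsup_t S_{t-k,t}\le e^{-(k-1)\lambda_*}$, the right side being 1 for $k=1$. Since $v$ is summable, $\limsup Y_t\le\mu(v)$ along the chosen times. Finally, $Y^0_t\to0$ in (4). ∎

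## 3 Yield estimates for knife-edge age class models

In this section $m\ge2$ is a real number, $v$ is any nonnegative summable sequence, and $\mu(v)$ and $Y_t$ are given by (2) and (3). Write $\kappa=\kappa(m)$, let $\ell>0$ be a maximizer in (1), and put
$$b=-\frac{I'}{I}(\ell+M),\qquad \zeta=1-b,\qquad \varepsilon_*=\frac1{1+b}.$$
The number $b$ is the mean of a decreasing probability density on $[0,1]$, so $0<b<1/2$. The first order condition in (1) gives
$$\ell=\frac1{m-1+b}=\frac1{m-\zeta}\le\varepsilon_* . \tag{5}$$

We estimate the mean yield when each year is counted only up to a level $y$.

**Proposition 2.** *Let $y>0$, and suppose that $q:=\ell\mu(v)/(\kappa y)\le2\varepsilon_*$. Then, for every horizon $T\ge1$ and all efforts,*
$$\frac1{Ty}\sum_{t=1}^T\min(Y_t,y)\le\frac q{1+\zeta q}+\frac{(q-\varepsilon_*)_+^2}{4\varepsilon_*(1+\zeta q)} . \tag{6}$$

### 3.1 Three lemmas

The first lemma extracts all that we shall use about the equilibrium yields.

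**Lemma 1.** *Put $d_k=k-1+b$. For every $L>0$,*
$$\sum_kv_k(L-d_k)_+\le\frac{\ell\mu(v)}{4\kappa}L^2 . \tag{7}$$
*Moreover, with $b_0=11/25$,*
$$M\ge\frac89\Big(\frac1b-\frac1{b_0}\Big). \tag{8}$$

*Proof.* By log-convexity, $I(\lambda+M)\ge I(\ell+M)e^{-b(\lambda-\ell)}$. By (5), $\kappa=\ell I(\ell+M)e^{b\ell-1}$. Therefore
$$c(\lambda)e^{-(k-1)\lambda}\ge\frac\kappa\ell\,\lambda e^{1-\lambda d_k}\ge\frac\kappa\ell\,\lambda(2-\lambda d_k)_+ .$$
Taking $\lambda=2/L$ in (2) gives (7).

For (8), we may assume $b<b_0$. With $z=\ell+M$,
$$\frac1b=z+\frac{z^2}{e^z-1-z}.$$
The right side increases with $z$, by log-convexity of $I$. Its second term decreases with $z$ and is less than $1.57$ at $z=0.7$. Since $1/b>25/11>2.27$, we get $z>0.7$. With (5), this gives
$$M=z-\ell\ge\frac1b-\frac1{1+b}-1.57 .$$
The last expression is positive at $b=b_0$. Its derivative with respect to $1/b$ is $1-b^2/(1+b)^2\ge8/9$. This proves (8). ∎

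The second lemma bounds catches by areas under convex graphs.

**Lemma 2.** *Suppose $\ell\mu(v)=2\kappa$. Let $H:\mathbb R_+\to\mathbb R_+$ be convex, piecewise affine and compactly supported. If $f_1,\dots,f_n\ge0$ satisfy $H(f_k)\ge d_k$, then*
$$\sum_{k=1}^nv_kf_k\le\int_0^\infty H .$$

*Proof.* The function $H$ decreases strictly on its support. Let $\Phi$ be its inverse, extended by zero beyond $H(0)$. Then $\Phi$ is convex and piecewise affine, so $\Phi(d)=\sum_p\alpha_p(L_p-d)_+$ with $\alpha_p\ge0$. Since $f_k\le\Phi(d_k)$, inequality (7) gives
$$\sum_kv_kf_k\le\sum_p\alpha_pL_p^2/2=\int_0^\infty\Phi=\int_0^\infty H.\qquad∎$$

We shall build $H$ as a sum of triangular functions. For $\rho,\eta\ge0$ and $i>0$, define
$$\Gamma(\rho,i,\eta)=2\rho\eta+\frac{(i\eta-\rho)_+^2}{2i}.$$
If $\eta>0$ and $\sigma=\max(i,\rho/\eta)$, then
$$\int_0^\infty\big(\rho+\sigma(\eta-f)\big)_+\,df=\frac{(\rho+\sigma\eta)^2}{2\sigma}=\Gamma(\rho,i,\eta). \tag{9}$$

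The third lemma, proved in the Appendix, estimates the area spent in one year. For $h\in[0,1]$, write $\bar h=1-h$ and $\omega(h)=\frac M2(1+\frac h2)$.

**Lemma 3.** *Let $0<\varepsilon\le\varepsilon_*$, $\delta=(\varepsilon-b)_+$ and $P\ge1+b$. Let $h,\eta\in[0,1]$, $\theta\in(0,1]$ and $\nu\ge0$, and suppose that $x:=\varepsilon h\nu\le1/\theta$. Then the quantity*
$$C=h\,\Gamma\big(b,\ \varepsilon\bar h\nu+\varepsilon-\delta,\ \eta\big)+\bar h\,\Gamma\big(1-\theta(x-\delta h),\ \varepsilon-\delta h,\ \eta\big)$$
*satisfies*
$$C\le2\eta+2\zeta h(\theta-\eta)-2\zeta x\theta^2+(P+2\zeta)x\bar h(\theta-\eta)^2+P\omega(h)x\bar h\theta^2 . \tag{10}$$

### 3.2 Proof of Proposition 2

If $\mu(v)=0$, then $v=0$ and there is nothing to prove. Otherwise, multiply $v$ and $y$ by a common factor so that $\ell\mu(v)=2\kappa$. The level $y$ becomes $P=2/q\ge1+b$. Put $\varepsilon=\min(q,\varepsilon_*)$ and $\delta=(\varepsilon-b)_+$.

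Replace $\lambda_T$ by $+\infty$, which cannot decrease $Y_T$. Set $h_t=1-e^{-\lambda_t}$ and $h_0=1$. Thus $h_0=h_T=1$, and $h_t<1$ in between.

It helps to imagine that, independently each year, the whole exploitable stock is removed with probability $h_t$. Then $h_sS_{s,t}$ is the probability that the last removal before year $t$ took place in year $s$. Telescoping gives
$$\sum_{s=0}^rh_sS_{s,t}=S_{r,t},\qquad 0\le r<t . \tag{11}$$

**Step 1. Splitting each annual yield.** Let $\chi_t=I(\lambda_t+M)/I(\lambda_t)$ for $t<T$, and $\chi_T=1$. Then $Y_t=\chi_th_tB_t$.

Put $J=1/I$. The function $J(z)-z/2=(z/2)\coth(z/2)$ is increasing, so $J(\lambda+M)\ge J(\lambda)+M/2$. Also $I(\lambda)\ge e^{-\lambda}(1+\lambda/2)$ and $\lambda_t\ge h_t$. Hence
$$1/\chi_t\ge1+\bar h_t\,\omega(h_t),\qquad 1\le t\le T. \tag{12}$$

Define
$$\nu_1=1,\qquad\nu_{t+1}=\bar h_t\nu_t+1,\qquad x_t=\varepsilon h_t\nu_t,\qquad\theta_t=\min(\chi_t,1/x_t)\in(0,1],$$
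with $1/0=+\infty$. A minimum is at most any convex combination, so
$$\min(Y_t,P)\le\frac{\theta_t}{\chi_t}Y_t+\Big(1-\frac{\theta_t}{\chi_t}\Big)P .$$
Either $\theta_t=\chi_t$ or $x_t\theta_t=1$. We may therefore multiply the last term by $x_t\theta_t$ without changing it. Using (12), we get
$$\min(Y_t,P)\le\theta_th_tB_t+Px_t\theta_t-Px_t\theta_t^2\big(1+\bar h_t\omega(h_t)\big). \tag{13}$$

**Step 2. Decomposing by the last removal.** Define backwards
$$\eta_T=\theta_T,\qquad\eta_t=h_t\theta_t+\bar h_t\eta_{t+1}.$$
Then $0<\eta_t\le1$, and $S_{s,t}\eta_t=\sum_{\tau=t}^TS_{s,\tau}h_\tau\theta_\tau$. Substituting (11) in the definition of $B_t$ gives
$$\sum_{t=1}^T\theta_th_tB_t=\sum_{s=0}^{T-1}h_s\sum_{t=s+1}^Tv_{t-s}\,S_{s,t}\eta_t . \tag{14}$$

**Step 3. Bounding the inner sums by areas.** Put
$$n_t=\varepsilon\nu_t-\delta,\qquad i_{t+1}=\varepsilon-\delta h_t,\qquad\rho_{t+1}=1-\theta_th_tn_t .$$
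Then $n_t>0$, $i_{t+1}>0$, $\rho_{t+1}\ge0$, and $n_{t+1}=\bar h_tn_t+i_{t+1}$.

Fix $s$, and write $f_t=S_{s,t}\eta_t$ for $s<t\le T$. Let $(\hat\rho_t,\hat\imath_t)$ equal $(b,n_{s+1})$ for $t=s+1$, and $(\rho_t,i_t)$ for $t>s+1$. With $\sigma_t=\max(\hat\imath_t,\hat\rho_t/\eta_t)$, define
$$H_t(f)=\sum_{\tau=s+1}^t\Big(\hat\rho_\tau+\frac{\sigma_\tau}{S_{s,\tau}}(f_\tau-f)\Big)_+ .$$
The sequence $f_t$ is nonincreasing. Hence $H_t$ is affine on $[0,f_t]$, where it decreases at rate at least
$$\sum_{\tau=s+1}^t\frac{\hat\imath_\tau}{S_{s,\tau}}=\frac{n_t}{S_{s,t}} .$$
Since $f_t-f_{t+1}=S_{s,t}h_t\theta_t$, it follows that
$$H_{t+1}(f_{t+1})\ge H_t(f_t)+n_th_t\theta_t+\rho_{t+1}=H_t(f_t)+1 .$$
As $H_{s+1}(f_{s+1})=b$, we obtain $H_T(f_t)\ge H_t(f_t)\ge d_{t-s}$. Lemma 2 and (9) now give
$$\sum_{t=s+1}^Tv_{t-s}f_t\le\Gamma(b,n_{s+1},\eta_{s+1})+\sum_{t=s+2}^TS_{s,t}\,\Gamma(\rho_t,i_t,\eta_t).$$

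Insert this in (14), and use $\sum_{s\le t-2}h_sS_{s,t}=\bar h_{t-1}$, which is a case of (11). With the convention $\eta_{T+1}=\eta_1$, the result is
$$\sum_{t=1}^T\theta_th_tB_t\le\sum_{t=1}^TC_t , \tag{15}$$
where $C_t$ is the quantity $C$ of Lemma 3 at $(h,\eta,\theta,\nu)=(h_t,\eta_{t+1},\theta_t,\nu_t)$. The term $\Gamma(b,n_1,\eta_1)$, which comes from $s=0$, is $C_T$.

**Step 4. Summing over time.** The recursions for $\nu$ and $\eta$ give, for $1\le t\le T$,
$$\begin{aligned}
\eta_t-\eta_{t+1}&=h_t(\theta_t-\eta_{t+1}),\\
\nu_t\eta_t-\nu_{t+1}\eta_{t+1}&=h_t\nu_t\theta_t-\eta_{t+1},\\
\nu_t\eta_t^2-\nu_{t+1}\eta_{t+1}^2&=h_t\nu_t\big[\theta_t^2-\bar h_t(\theta_t-\eta_{t+1})^2\big]-\eta_{t+1}^2 .
\end{aligned}$$
The left sides sum to zero, because $\nu_{T+1}=\nu_1$ and $\eta_{T+1}=\eta_1$.

Combine (13), (15) and (10). The terms containing $\omega$ cancel, and the three identities give
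$$\sum_{t=1}^T\min(Y_t,P)\le\sum_{t=1}^T\Big[(2+P\varepsilon)\eta_t-(P+2\zeta)\varepsilon\eta_t^2\Big]\le T\,\frac{(2+P\varepsilon)^2}{4\varepsilon(P+2\zeta)} .$$
After division by $TP$, with $P=2/q$, the bound becomes
$$\frac{(q+\varepsilon)^2}{4\varepsilon(1+\zeta q)}=\frac q{1+\zeta q}+\frac{(q-\varepsilon)^2}{4\varepsilon(1+\zeta q)} .$$
Since $\varepsilon=\min(q,\varepsilon_*)$, this is (6). ∎

### 3.3 Frequency of large catches

**Corollary 1.** *Consider a standard fishery, a real number $m\ge2$ and a level $y>\mathrm{MSY}/\kappa(m)$. Every trajectory satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\min\big(Y(N(t),\lambda_t),y\big)<\frac ym .$$
*In particular, the years with yield at least $y$ have upper density less than $1/m$.*

*Proof.* Here $q<\ell\le\varepsilon_*$, and $\ell/(1+\zeta\ell)=1/m$ by (5). Apply (4) and (6). ∎

For $M=0$, a fixed catch above $4\,\mathrm{MSY}$ cannot be obtained in half of the years, nor one above $\frac{27}4\,\mathrm{MSY}$ in a third of them. For integer $m$, the example in Theorem 1 below shows that the level $\mathrm{MSY}/\kappa(m)$ cannot be lowered.

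## 4 Application to the management of several fisheries

### 4.1 The maximal sustainable threshold

**Theorem 1.** *Consider $m\ge2$ standard fisheries with the same natural mortality $M\ge0$. All their other parameters may differ. Then*
$$y_{\min}>K_m(M)\sum_{j=1}^m\mathrm{MSY}_j\quad\Longrightarrow\quad\mathbb V\big(G,\mathbb D(y_{\min})\big)=\emptyset .$$
*For every $m\ge2$ and $M\ge0$, there are such fisheries with $y^\star=K_m(M)\sum_j\mathrm{MSY}_j>0$.*

*Proof.* Write $y=y_{\min}$ and $q_j=\ell\,\mathrm{MSY}_j/(\kappa y)$. Number the fisheries so that $q_1$ is the largest, and let $\bar q$ be the mean of the $q_j$. The hypothesis says that $\bar q<\ell$. By (5),
$$\sum_jq_j<\frac m{m-\zeta}\le\frac2{2-\zeta}=2\varepsilon_* . \tag{16}$$
Thus Proposition 2 applies to every fishery, and only $q_1$ can exceed $\varepsilon_*$.

Suppose that a viable trajectory exists. Along it, $\sum_j\min(Y^j,y)\ge y$ every year. Average over $T$ years, use (4) and (6), and let $T\to\infty$. With $\psi(q)=q/(1+\zeta q)$, we obtain
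$$1\le\sum_j\psi(q_j)+\frac{(q_1-\varepsilon_*)_+^2}{4\varepsilon_*(1+\zeta q_1)} . \tag{17}$$

The concavity of $\psi$ absorbs the last term. Indeed,
$$\psi(q)=\psi(\bar q)+\psi'(\bar q)(q-\bar q)-\frac{\zeta(q-\bar q)^2}{(1+\zeta\bar q)^2(1+\zeta q)} .$$
We have $1+\zeta\bar q\le1+\zeta\varepsilon_*=2\varepsilon_*$. By (16), $q_2\le2\varepsilon_*-q_1$, so
$$\sum_j(q_j-\bar q)^2\ge\tfrac12(q_1-q_2)^2\ge2(q_1-\varepsilon_*)_+^2 .$$
Consequently,
$$\sum_j\psi(q_j)\le m\psi(\bar q)-\frac{2\zeta}{\varepsilon_*}\cdot\frac{(q_1-\varepsilon_*)_+^2}{4\varepsilon_*(1+\zeta q_1)} .$$
Since $2\zeta\ge1\ge\varepsilon_*$, inequality (17) gives $1\le m\psi(\bar q)<m\psi(\ell)=1$. This is a contradiction.

For optimality, take $m$ copies of the fishery with $A=m$, $\pi=0$, $a_0=1$, $w=(0,\dots,0,1)$ and $R=e^{(m-1)M}$. Then $v_m=1$ and all other $v_k$ vanish, so each copy has $\mathrm{MSY}=\kappa(m)$.

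Harvest copy $j$ with effort $\lambda$ in the years $t\equiv j\pmod m$, and close it otherwise. On the resulting periodic trajectory, the fish of age $m$ in the open copy have never been exposed to fishing. The total yield is therefore $c(\lambda)$ every year. Letting $\lambda\to\infty$ gives
$$y^\star\ge1=K_m(M)\,m\,\kappa(m).\qquad∎$$

**Remark 1.** The constant remains optimal if all weights must be positive. Replacing the zero weights by $\tau>0$ raises each MSY by at most $R\tau$ and lowers no yield. The emptiness statement also survives the addition of spawning biomass thresholds or effort bounds, with MSY still given by (2), since these constraints only shrink the kernel.

### 4.2 Other recruitments and mortalities

The proof also bounds the threshold of more general knife-edge fisheries. Age-dependent mortality means that $M$ is replaced by $M_a$ in the survival and the catch of age $a$, with $M_A>0$ if $\pi=1$.

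**Corollary 2.** *Consider $m\ge2$ fisheries with knife-edge selectivity and bounded recruitment functions $\varphi_j\le R_j$. Let $\widehat Y_j$ be the maximum sustainable yield of fishery $j$ when its recruitment is replaced by the constant $R_j$.*

1. *If all natural mortalities equal $M$, then $y^\star\le K_m(M)\sum_j\widehat Y_j$.*
2. *If the natural mortalities of fishery $j$ depend on age and are at most $\overline M_j$, then*
$$y^\star\le\Big(1+\frac1{m-1}\Big)^{m-1}\sum_j\frac{\widehat Y_j}{I(\overline M_j)} .$$

*Proof.* The upper bound in Theorem 1 uses the dynamics only through (4). That inequality remains true when recruitment is at most $R_j$, which proves the first statement.

For the second, put $v_k=R_jw_ae^{-(M_1+\dots+M_{a-1})}$ with $a=a_0+k-1$, and $M_a=M_A$ for $a>A$. Since $I$ is log-convex and $I(0)=1$, we have $I(\lambda+M_a)\ge I(\lambda)I(M_a)$. Hence
$$I(\overline M_j)(1-e^{-\lambda})\le\lambda I(\lambda+M_a)\le1-e^{-\lambda}.$$
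The right inequality shows that (4) holds with $c(\lambda)=1-e^{-\lambda}$. The left one shows that, for this $c$, we have $\mu(v)\le\widehat Y_j/I(\overline M_j)$. The argument for $M=0$ then applies. ∎

For the Beverton–Holt relationship $\varphi(B)=B/(\alpha+\beta B)$ with $\beta>0$, one may take $R=1/\beta$.

### 4.3 The role of the assumptions

Each example below consists of two copies of one fishery with $M=0$ and $\pi=0$, harvested in alternate years. For standard fisheries, Theorem 1 would give $y^\star\le4\,\mathrm{MSY}$.

**Nondecreasing selectivity is not enough.** Take $A=6$, $R=1$ and $F=(\tau,\tau,\tau,\tau,1,1)$. Let $w_4=256/27$ and $w_6=4$, the other weights being zero. The equilibrium yield is
$$\tfrac{256}{27}\,e^{-3\tau\lambda}(1-e^{-\tau\lambda})+4e^{-4\tau\lambda}e^{-\lambda}(1-e^{-\lambda}).$$
Each term is at most 1, and the first attains 1. As $\tau\to0$, the first term tends uniformly to zero on $\lambda\le\tau^{-1/2}$, and the second on $\lambda\ge\tau^{-1/2}$. Thus $\mathrm{MSY}\to1$. Alternating with $e^{-\tau\lambda}=7/8$ gives an annual yield tending to $\frac{28}{27}+\frac{49}{16}>4.09$.

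**Declining selectivity allows an unbounded gain.** Take $A=2$, $R=1$, $F=(1,\tau)$ and $w=(0,1)$. Then
$$\mathrm{MSY}=\sup_\lambda e^{-\lambda}(1-e^{-\tau\lambda})\le\tau/e,$$
whereas alternation gives $y^\star\ge1$ for every $\tau>0$.

**Stock-dependent recruitment allows an unbounded gain.** Take $A=2$, $F=(1,1)$, $w=(0,1)$, $\gamma_2=1$ and $\varphi(B)=B/(\alpha+B)$ with $0<\alpha<1$. A nonzero equilibrium has $N_2=e^{-\lambda}-\alpha$, so $\mathrm{MSY}=(1-\alpha)^2/4$. The states $(0,1-\alpha)$ and $(1-\alpha,0)$ form a cycle when only the first is fished, whatever the effort. Hence $y^\star\ge1-\alpha$, and $y^\star/\mathrm{MSY}\to\infty$ as $\alpha\to1$.

### 4.4 Numerical values

Table 1 includes the natural mortalities $0.16$ and $0.2$ used by De Lara, Gajardo and Ramírez for Chilean sea bass and Alfonsino. Only these rates are borrowed. The reported exploitation patterns of both stocks are dome-shaped, so Theorem 1 does not apply to those patterns.

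| Number of fisheries | $M=0$ | $M=0.16$ | $M=0.2$ |
|---|---|---|---|
| $m=2$ | 2 | 2.14 | 2.18 |
| $m=3$ | 2.25 | 2.42 | 2.47 |
| $m\to\infty$ | 2.72 | 2.94 | 3.00 |

**Table 1.** Rounded values of $K_m(M)$.

The last row is $e/I(M)$, as follows from (5) and the formula $\kappa=\ell I(\ell+M)e^{b\ell-1}$. The entries are maxima over all growth curves, and the gain for a particular species may be much smaller.

## 5 Conclusion

Maximal sustainable thresholds are not additive. With knife-edge selectivity, constant recruitment and a common natural mortality, pooling $m$ fisheries multiplies the sum of their thresholds by at most $K_m(M)$. Rotating $m$ identical grounds whose fish have value only in their $m$th year comes arbitrarily close to this factor. Unequal stocks, longer lives and irregular schedules cannot improve on it.

For arbitrary selectivity, or for Beverton–Holt recruitment, the threshold of two fisheries is not bounded by any fixed multiple of their maximum sustainable yields. For nondecreasing selectivity, constant recruitment and $M=0$, the best factor for two fisheries exceeds 2, and we have not determined it.

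## Appendix: proof of Lemma 3

Put $\varepsilon_0=\varepsilon-\delta=\min(\varepsilon,b)$, $i=\varepsilon-\delta h$ and $\omega=\omega(h)$. If $h=0$, then $x=0$ and both sides of (10) equal $2\eta$. Assume from now on that $h>0$.

**Reduction to $x=1/\theta$.** Since $\varepsilon_0\eta\le b$, the first term of $C$ is at most
$$2bh\eta+\frac{x^2\bar h^2\eta^2}{2(x\bar h+\varepsilon_0h)} .$$
The right side of (10) minus $C$ is therefore at least
$$\begin{aligned}
\Lambda(x)={}&2\zeta\theta(h-x\theta)+2\bar h\theta\eta(x-\delta h)+x\bar h\big[(P+2\zeta)(\theta-\eta)^2+P\omega\theta^2\big]\\
&-\frac{x^2\bar h^2\eta^2}{2(x\bar h+\varepsilon_0h)}-\bar h\,\frac{\big(i\eta-1+\theta(x-\delta h)\big)_+^2}{2i}.
\end{aligned}$$
This function is concave on $[0,1/\theta]$. Since $\delta\le\zeta$, we have $\Lambda(0)=2h\theta(\zeta-\bar h\eta\delta)\ge0$. It remains to show that $\Lambda(1/\theta)\ge0$.

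This value is zero if $h=1$, so let $h<1$. Write $\eta=\theta r$, and bound the squared positive part by the full square. We obtain $\Lambda(1/\theta)\ge\bar h\theta\,Q$, where
$$Q=P\omega-2\zeta+2r+(P+2\zeta)(1-r)^2-E(\theta),$$
$$E(\theta)=\theta\,\frac{(ir+\delta h)^2}{2i}+\frac{r^2}2\cdot\frac{\bar h}{\bar h+\varepsilon_0h\theta}.$$
We show that $Q\ge0$ for every $r\ge0$.

**A bound on $E$.** We claim that, for some $g\in[0,h]$,
$$E(\theta)\le\frac{1+\varepsilon_*-g}2\,r^2+g\,\frac{\varepsilon_*-b}{2b}. \tag{18}$$
For fixed $r$, the function $E$ is convex on $[0,1]$, so it suffices to consider the endpoints. If $\theta=0$, or if $\theta=1$ and $\delta=0$, then (18) holds with $g=0$.

Let $\theta=1$ and $\delta>0$, so that $\varepsilon_0=b$. Take $g=bh/(\bar h+bh)\le h$. The second term of $E(1)$ equals $(1-g)r^2/2$. For the first term, the Cauchy–Schwarz inequality gives
$$(ir+\delta h)^2\le(i+\delta h)(ir^2+\delta h)=\varepsilon(ir^2+\delta h).$$
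Since $i=\varepsilon\bar h+bh\ge\varepsilon(\bar h+bh)$, the first term is at most $\varepsilon r^2/2+g\delta/(2b)$. As $\varepsilon\le\varepsilon_*$, this proves (18).

**Two quadratic inequalities.** Insert (18) and $\omega\ge\frac M2(1+\frac g2)$ in $Q$. The resulting lower bound is affine in $g$, so it suffices to check it at $g=0$ and $g=1$. In each case it is a quadratic polynomial in $r-1$. Recall that $P+2\zeta\ge3-b\ge5/2$ and $2/3\le\varepsilon_*\le1$.

For $g=0$, the leading coefficient is at least $3/2$ and the linear coefficient lies in $[0,1/3]$. The minimum is therefore at least
$$\frac{PM}2+U_0(b),\qquad U_0(b)=2b-\frac12-\frac1{2(1+b)}-\frac1{54}.$$
For $g=1$, the leading coefficient is at least $2$ and the linear coefficient lies in $[0,4/3]$. The minimum is therefore at least
$$\frac{3PM}4+U_1(b),\qquad U_1(b)=2b+\frac12-\frac1{2b}-\frac29 .$$

Both $U_0$ and $U_1$ are increasing. At $b_0=11/25$ we have $U_0(b_0)>0.01$ and $U_1(b_0)>0.02$. This settles the case $b\ge b_0$.

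If $b<b_0$, put $D=1/b-1/b_0$. Then $b_0-b=bb_0D\le bD/2$. Since $U_0'\le5/2$, we get
$$U_0(b)\ge-\tfrac54\,bD,\qquad U_1(b)\ge-\big(b+\tfrac12\big)D .$$
By (8), $PM\ge\frac89(1+b)D$. As $b\le1/2$, this gives $PM/2\ge\frac43bD$ and $3PM/4\ge(b+\frac12)D$. Both minima are nonnegative, which proves the lemma. ∎
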